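# Size versus accuracy of convex penalties for network classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks on $N$ labeled nodes can be classified by logistic regression on their edge weights, with a convex penalty that favors few active nodes. With $n$ subjects and $G$ active nodes, the penalty of Arroyo Relión, Kessler, Levina and Taylor has squared error $O(G^2\log N/n)$. We determine how far other convex penalties can improve on this, as a function of their *size*: the number of three-variable convex terms needed to write them, with auxiliary variables allowed. For independent Gaussian edges, signals of norm at most one and $2\le G\le N^{1-\epsilon}$, the best worst-case median squared error among penalties of size $N^k$, $k\ge3$, is of order
$$\frac{G^2}{n}\Big(1+\frac{\log N}{\min(k,G)}\Big),$$
provided that this quantity is small and $n\le N^k$. In this range, no penalty of polynomial size improves the original rate by more than a constant factor, and the minimax rate requires size $N^{\Theta(\min(G,\log N))}$. The lower bound uses no complexity hypothesis and no symmetry of the penalty. The upper bound is attained by an explicit norm that does not depend on $G$ and, with high probability, selects no false nodes.

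## 1. Introduction

In brain connectomics each subject is represented by a network on a common set of $N$ regions, and one looks for a small set of regions whose connections predict a diagnosis. Arroyo Relión et al. (2019) proposed logistic regression on the edge weights, with a lasso penalty on edges and an overlapping group lasso penalty on nodes. Under restricted strong convexity, irrepresentability and a sub-Gaussian score, their Proposition 1(b) gives no false nodes and squared error $O(G^2\log N/n)$ when $G$ nodes are active.

This is also the rate of the lasso for $G^2$ edges in arbitrary positions. A subnetwork is much cheaper to describe, since it has fewer than $G^2$ coefficients and its location costs $G\log N$. Nonconvex penalties based on description length exploit such savings (Huang, Zhang and Metaxas, 2011). It is natural to ask whether a better convex penalty could reach $(G^2+G\log N)/n$, and how complicated it would have to be.

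One line of work studies the limits of particular convex penalties. Combinations of norms often do no better than their best component (Oymak et al., 2015). Norms built from all small submatrices can do better, with the sharpest guarantees holding at their atoms (Richard, Obozinski and Vert, 2014). Chandrasekaran and Jordan (2013) trade time against data along chosen hierarchies of relaxations. Celentano and Montanari (2022) prove lower bounds for all convex penalties that are invariant under coordinate permutations, in regression with $n$ proportional to the dimension. Node penalties lack that invariance, because it would erase the network structure.

A second line concerns computation. Ma and Wu (2015) show that submatrix detection is hard under the planted clique hypothesis. Wang, Gu and Liu (2016) give unconditional bounds for estimating the mean of a principal submatrix by fixed levels of the sum-of-squares hierarchy. The theory of extended formulations (Yannakakis, 1991) treats all programs of a given size. It now gives strong bounds for constraint satisfaction, both in the worst case (Kothari, Meka and Raghavendra, 2017; Kothari and Lin, 2026; Pelleriti and Pokutta, 2026) and, for linear programs, on random instances (Brown-Cohen and Raghavendra, 2020). Those bounds concern certifying an optimal value, which an accurate estimator need not do.

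Our goal is to find the best error of a penalized classifier as a function of the size of its penalty. In a Gaussian model, and in the range stated in the abstract, we do so up to a constant factor. To our knowledge, both the lower bound and the norms that attain it are new.

Section 2 defines the model, the size of a penalty and the new norms. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. A framework for comparing convex penalties

### 2.1. The classification model

For $S\subseteq[N]$, let $E(S)$ be the set of pairs of nodes in $S$, and put $E=E([N])$. We identify symmetric matrices with zero diagonal with vectors in $\mathbb R^E$, with Euclidean norm $\|\cdot\|$. We write $B_S$ for $B$ with its entries outside $E(S)$ set to zero, and $\mathbf 1_S$ for the indicator vector of $E(S)$.

The sample consists of $n$ independent pairs $(A^{(i)},Y_i)$, where
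$$Y_i\text{ is uniform on }\{-1,1\},\qquad A^{(i)}\mid Y_i\sim\mathcal N(Y_iB^\star/2,\,I).\tag{1}$$
This is the Gaussian model of the simulations in Arroyo Relión et al. (2019), centered and scaled. The logistic model holds exactly: $\mathbb P(Y=1\mid A)=\sigma(\langle A,B^\star\rangle)$, where $\sigma(t)=1/(1+e^{-t})$.

The vectors $X_i=Y_iA^{(i)}$ are independent $\mathcal N(B^\star/2,I)$. We study minimizers of
$$\ell(B)+\Omega(B),\qquad \ell(B)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\langle X_i,B\rangle}\big),\tag{2}$$
where $\Omega$ is convex, does not depend on the data, and includes its tuning parameters. The parameter space is
$$\mathcal B_G=\{B:\ \|B\|\le1,\ B=B_S\text{ for some }S\text{ with }|S|=G\}.$$

### 2.2. The size of a penalty

A penalty has *size at most $M$* if
$$\Omega(B)=\min_{\omega}\sum_{j=1}^M h_j\big(L_j(B,\omega)\big).\tag{3}$$
Here $\omega$ is a vector of auxiliary variables of any dimension, each $L_j$ is a linear map into $\mathbb R^3$, and each $h_j:\mathbb R^3\to(-\infty,\infty]$ is a closed convex function. The minimum must be attained when it is finite.

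The $h_j$ are otherwise arbitrary and may encode constraints. A Euclidean norm in $m$ variables needs only $m$ constraints of the form $\sqrt{s_{i-1}^2+b_i^2}\le s_i$. Hence linear, second-order cone and exponential cone programs of polynomial size give penalties of polynomial size. Examples are the elastic net, the fused lasso, and overlapping or latent group lassos with polynomially many groups. The penalty of Arroyo Relión et al. (2019), including its ridge term, has size at most $N^3$.

### 2.3. Selecting nodes through subsets of nodes

Fix an integer $2\le k\le N$. Let $\mathcal T$ be the family of node sets $T$ with $2\le|T|\le k$, and put $w_t=N^{-3t}2^{-t(t-1)/4}$. For $Z\in\mathbb R^E$, define the *load* of $T$ to be
$$w_{|T|}\exp(\|Z_T\|^2/4).$$
Let $K_k$ be the set of $Z$ whose loads can be distributed so that each $T\in\mathcal T$ splits its load among its own nodes and no node receives more than one unit in total. Our penalty is
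$$\Omega_k(B)=\max_{Z\in K_k}\langle Z,B\rangle.\tag{4}$$
It is invariant under relabeling the nodes and changing the signs of edges.

**Remark 1.** Lemma 1 writes $\Omega_k$ as a variant of the latent group lasso (Jacob, Obozinski and Vert, 2009) over small subnetworks, coupled through one price per node. The weights $w_t$ play the role of code lengths. The separate capacities let inactive nodes absorb all the noise on their edges, even when the active nodes are saturated.

## 3. Theory

Throughout, $c,C$ are positive absolute constants, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Write $\cos(B,B')=\langle B,B'\rangle/(\|B\|\|B'\|)$, with value zero if either vector vanishes.

The lower bound holds for a random signal. Put each node in $S$ independently with probability $G/N$, and condition on $G/2<|S|\le G$. Let $\Pi_r$ be the law of $B^S=r\mathbf 1_S/\|\mathbf 1_S\|$.

**Proposition 1.** *Let $\epsilon\in(0,1)$, $N\ge N_0(\epsilon)$, $2\le G\le N^{1-\epsilon}$, $k\ge1$, $n\le N^k$ and $r>0$. Let $\Omega$ have size at most $N^k$. Draw $B^\star\sim\Pi_r$ and a sample from (1). For any estimator $\hat B$, the probability that $\hat B$ minimizes (2) and satisfies*
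$$\cos(\hat B,B^\star)>C_\epsilon\sqrt{\frac{k}{\log N}}\Big(1+\frac{r\sqrt n}{G}\Big)$$
*is at most $e^{-4G^2}+N^{-\epsilon/40}$.*

The rule $\operatorname{sign}\langle A,\hat B\rangle$ has misclassification rate $\Phi(-r\cos(\hat B,B^\star)/2)$, where $\Phi$ is the standard normal distribution function. So if $r=1$, $k$ is fixed and $n=o(G^2\log N)$, the fitted classifier is asymptotically no better than a coin toss, outside the exceptional event.

**Remark 2.** The prior does not depend on $\Omega$. If tuning parameters are chosen from a fixed grid, by cross-validation or otherwise, a union bound multiplies the exceptional probability by the number of grid points. The proof also allows an unpenalized intercept, which becomes one more auxiliary variable in Lemma 6.

For the upper bound, put
$$\delta_k=G^2\Big(1+\frac{\log N}{\min(k,G)}\Big).$$

**Proposition 2.** *For $2\le k\le N$, the function $\Omega_k$ is a norm of size at most $12N^k$. Suppose that (1) holds and that $B^\star$ is supported on $E(\mathcal G)$, where $|\mathcal G|=G\ge2$. Use the penalty $2n^{-1/2}\Omega_k$ in (2).*

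*(a) For every $n$, with probability at least $1-4/N$, every minimizer is supported on $E(\mathcal G)$.*

*(b) If $\|B^\star\|\le1$ and $n\ge C\delta_k$, then with probability at least $1-6/N$, every minimizer satisfies $\|\hat B-B^\star\|^2\le C\delta_k/n$.*

The two bounds match. Define
$$\mathcal R_k=\inf_{\Omega,\hat B}\ \sup_{B^\star\in\mathcal B_G}\operatorname{median}\|\hat B-B^\star\|^2,$$
where $\Omega$ ranges over penalties of size at most $N^k$ and $\hat B$ over estimators that minimize (2). The penalty may depend on $N$, $G$ and $n$.

**Proposition 3.** *Let $\epsilon\in(0,1)$, $N\ge N_0(\epsilon)$ and $2\le G\le N^{1-\epsilon}$. Let $3\le k\le N$ be an integer, and suppose that $C\delta_k\le n\le N^k$. Then*
$$c_\epsilon\,\frac{\delta_k}{n}\le\mathcal R_k\le C\,\frac{\delta_k}{n}.$$
*Moreover, every estimator, penalized or not, has worst-case median squared error at least $c_\epsilon(G^2+G\log N)/n$.*

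For fixed $k$, the optimal rate is therefore $G^2\log N/n$, the rate of Arroyo Relión et al. (2019). Gaining a factor $k\le\min(G,\log N)$ takes size $N^{\Theta(k)}$. For $G\ge\log N$, the norm $\Omega_{\lceil\log N\rceil}$ attains $G^2/n$, the rate available when the active nodes are known.

## 4. Discussion

In the setting of Proposition 3, convexity is compatible with the minimax rate, and the obstacle is the size of the program. Changing the groups, adding spatial terms or introducing latent variables can improve only the constant in the worst-case error, as long as the penalty has polynomial size. Such changes can still help for special signals, and the constants can matter in practice. We do not propose $\Omega_k$ with large $k$ as a practical method.

The lower bound concerns minimizers of (2), and does not cover nonconvex or multistage procedures. The number three in (3) can be replaced by any fixed number, at the cost of different constants. Semidefinite constraints of unbounded order are not admitted as single terms, so we make no claim about the nuclear norm. Proposition 1 applies to any model class containing (1), whereas Proposition 2 is proved only under (1). Extending the first to semidefinite programs and the second to correlated edges remains open.

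## Appendix: Proofs

Lemmas 1 and 2 give the properties of $\Omega_k$ needed for a primal-dual witness argument (Wainwright, 2009). Lemmas 3–5 construct a signed expectation that acts as if pure noise contained a strong subnetwork, yet is nearly nonnegative on the nonnegative functions in any fixed low-dimensional space. Lemma 6 extracts such functions from a penalty of small size. The three propositions are proved last.

Several ideas are borrowed:

- The signed expectation is a centered form of pseudocalibration (Barak et al., 2019), which Brown-Cohen and Raghavendra (2020) applied to linear programs.
- The decomposition in Lemma 4 follows Göös et al. (2016) and Kothari, Meka and Raghavendra (2017). Its second step proves a simple level inequality of the kind studied by Keevash et al. (2024).
- Lemma 6 adapts the factorization arguments of Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013).
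- Random restriction was used for extended formulations by Chan et al. (2016). Here it serves to control the correlation between the estimator and the noise.

### A.1. Properties of the new norm

**Lemma 1.** *The function $\Omega_k$ is a norm of size at most $12N^k$. If $B=B_S$ with $|S|=G\ge2$, then $\Omega_k(B)\le\sqrt{32\delta_k}\,\|B\|$.*

*Proof.* The set $K_k$ is defined by the existence of $y_{T,v}\ge0$, for $v\in T\in\mathcal T$, such that
$$\sum_{v\in T}y_{T,v}\ge w_{|T|}e^{\|Z_T\|^2/4},\qquad\sum_{T\ni v}y_{T,v}\le1.\tag{5}$$
It is convex and compact, and is preserved by changing signs or shrinking entries. At $Z=0$ the total load is at most $\sum_{t\ge2}N^{-2t}<1$. Hence (5) is strictly feasible, zero is interior to $K_k$, and $\Omega_k$ is a norm.

Put $\psi_t(s,\alpha)=\sup_{z\ge0}\{sz-\alpha w_te^{z^2/4}\}$. This function is closed, convex and nondecreasing in $s$. Introduce a copy of $Z_T$ for each $T$. Lagrange duality gives, with the minimum attained,
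$$\Omega_k(B)=\min\Big\{\sum_v\alpha_v+\sum_{T}\psi_{|T|}(\|B^{(T)}\|,\alpha_T):\ B=\sum_TB^{(T)},\ \ 0\le\alpha_T\le\alpha_v\ \ (v\in T)\Big\},$$
where $B^{(T)}$ is supported on $E(T)$. A set of size $t$ contributes at most $2t^2$ terms of the form (3), and there are at most $N^2$ other terms. The total is at most $N^2+2N^k\sum_tt^2/t!\le12N^k$.

Let $Z\in K_k$ and $t=\min(k,G)$. A set $T$ of size $t$ has load at most $t$, so $\|Z_T\|^2\le16t\log N+t^2$. Averaging over the $t$-subsets of $S$ gives
$$\|Z_S\|^2\le\frac{G(G-1)}{t(t-1)}(16t\log N+t^2)\le32\delta_k.\qquad\square$$

**Lemma 2.** *Let $Z\in K_k$ be supported on $E(S)$, and let $g$ be standard Gaussian on $E\setminus E(S)$. Then $\mathbb P(Z+g\in K_k)\ge1-4/N$.*

*Proof.* Sets $T\subseteq S$ keep their allocations. Every other set sends its whole load to one of its nodes outside $S$. It suffices to show that the sum $\Lambda$ of these latter loads is at most one.

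Let $T_0=T\cap S$. Since $\mathbb Ee^{g_e^2/4}=\sqrt2$, the expected load of $T$ is
$$N^{-3|T\setminus S|}\,w_{|T_0|}e^{\|Z_{T_0}\|^2/4}.$$
By (5), the sum of $w_{|T_0|}e^{\|Z_{T_0}\|^2/4}$ over all $T_0\subseteq S$ with $|T_0|\le k$ is at most $N+2$. The extra 2 accounts for the empty set and the singletons. Therefore
$$\mathbb E\Lambda\le(N+2)\{(1+N^{-3})^N-1\}\le4/N,$$
and Markov's inequality applies. $\square$

### A.2. A signed expectation

Let $U$ be a finite set of nodes. Fix an integer $D\ge1$ and numbers $\mu\ge1$ and $\pi\in(0,1)$ with
$$e^{7D\mu^2}\le\theta:=\pi^{-1/20}.\tag{6}$$
In particular, $\pi\le e^{-140}$ and $80D\le\theta$.

Let $x\in\{0,1\}^U$ have independent Bernoulli$(\pi)$ entries, and put $\bar x_v=(x_v-\pi)/(1-\pi)$. We write $x_V$ and $\bar x_V$ for products over $v\in V$. For a function $a$ of $x$, set $c_V(a)=\mathbb E[a\bar x_V]$.

Let $g$ be standard Gaussian on $E(U)$. Put $p=\mathbb P(g_e>\mu)\ge e^{-3\mu^2}$ and $\chi_e=p^{-1}1\{g_e>\mu\}-1$. Define
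$$\Delta_V=\sum_{H}\prod_{e\in H}\chi_e,\qquad\mathcal L_ga=\sum_{|V|\le2D}c_V(a)\Delta_V,$$
where $H$ ranges over the edge sets whose set of endpoints is exactly $V$. The $\Delta_V$ are orthogonal, with $\Delta_\emptyset=1$ and $\Delta_{\{v\}}=0$. Since $1+|\chi_e|\le1/p$ and $p^{-2D}\le\theta$, we have $|\Delta_V|\le\theta^{|V|}$ for $|V|\le2D$.

We write $\|\cdot\|_q$ for $L^q$ norms of random variables, and $z_-=\max(-z,0)$. We use Bonami's inequality: a polynomial $P$ of degree $d$ in independent uniform signs satisfies $\|P\|_q\le q^{d/2}\|P\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

**Lemma 3.** *For every real or vector-valued function $a$ of $x$,*
$$\mathbb E_g\mathcal L_ga=\mathbb Ea,\qquad\mathbb E_g\|\mathcal L_ga-\mathbb Ea\|^2\le\pi\,\mathbb E\|a\|^2.$$
*For every function $u$ of $x$ with values in $\mathbb R^{E(U)}$,*
$$\mathbb E_g\mathcal L_g\langle g,u\rangle=\mu'\,\mathbb E\sum_e\bar x_eu_e,\qquad\text{where }\mu'=\mathbb E[g_e\mid g_e>\mu]\ge\mu.$$

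*Proof.* The first identity is immediate. Parseval's identity gives $\sum_V(2\pi)^{-|V|}\|c_V(a)\|^2\le\mathbb E\|a\|^2$. So the variance is at most $\max_{j\ge2}(2\pi\theta^2)^j\,\mathbb E\|a\|^2\le\pi\mathbb E\|a\|^2$. Finally, $\mathbb E[g_e\Delta_V]$ equals $\mu'$ if $V=e$ and is zero otherwise. $\square$

**Lemma 4.** *If $a:\{0,1\}^U\to[0,1]$, then $\|(\mathcal L_ga)_-\|_2\le4\pi^{D/12}$.*

*Proof. Step 1: decomposition.* Start with $a'=a$. While $\mathbb Ea'>\pi^{D/2}$, choose $T$ to maximize $\pi^{-|T|/2}\mathbb E[a'x_T]$, remove the piece $a'x_T$, and continue with $a'(1-x_T)$. The support shrinks at each step, so the process stops. By Lemma 3, the final remainder satisfies $\|\mathcal L_ga'\|_2\le2\pi^{D/4}$.

At each step the maximum exceeds $\pi^{D/2}$ and is at most $\pi^{|T|/2}$. Thus $|T|<D$, and the piece has mean at least $\pi^D$. Let $f$ be the piece divided by its mean. Then $f$ vanishes unless $x_T=1$, and
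$$\mathbb Ef=1,\qquad0\le f\le\pi^{-D},\qquad\mathbb E[fx_W]\le\pi^{|W|/2}\quad(W\cap T=\emptyset),\tag{7}$$
where the last bound follows from the maximality of $T$. The means of the pieces sum to at most one. It therefore suffices to prove $\|(\mathcal L_gf)_-\|_2\le2\pi^{D/12}$.

From now on, $W$ denotes a set disjoint from $T$, $c_W=c_W(f)$, and $q=40D$.

*Step 2: size of the coefficients.* We claim that for $d\ge1$,
$$Q_d:=\sum_{|W|=d}c_W^2\le\pi^{2d/5}.\tag{8}$$
Take independent $\zeta_v\in\{0,\pm1\}$, equal to each of $\pm1$ with probability $\pi$, and realize $x_v=1\{\zeta_v=1\}$. Then $\mathbb E[\zeta_v\mid x]=\bar x_v$ and $\mathbb E[\zeta_v^2\mid x]\le x_v+2\pi$. Put
$$P=\sum_{|W|=d}c_W\zeta_W,\qquad\varsigma^2=\sum_{|W|=d}c_W^2\zeta_W^2.$$
We have $Q_d=\mathbb E[fP]$, and (7) gives $\mathbb E[f\varsigma^2]\le(2\sqrt\pi)^dQ_d$.

Given the absolute values $|\zeta_v|$, the nonzero $\zeta_v$ are independent uniform signs. Hence $\|P/\varsigma\|_q\le q^{d/2}$, with the convention $0/0=0$. Jensen's inequality under the density $f$ gives
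$$\mathbb E[f(P/\varsigma)^2]\le(\pi^{-D})^{2/q}q^d=\theta q^d.$$
By Cauchy–Schwarz, $Q_d\le\theta(2q\sqrt\pi)^d\le\theta^{2d}\pi^{d/2}$, which is (8).

*Step 3: expansion.* Since $\bar x_v=1$ when $x_v=1$, we have $c_{W\cup T'}(f)=c_W$ for all $T'\subseteq T$. Put $\nu=\prod_{e\in E(T)}(1+\chi_e)$, so that $0\le\nu\le\theta^D$. Then
$$\sum_{T'\subseteq T}\Delta_{W\cup T'}=\nu\,\Delta^T_W,\qquad\Delta_W^T=\sum_H\prod_{e\in H}\chi_e,$$
where now $H$ ranges over the subsets of $E(T\cup W)\setminus E(T)$ that touch every node of $W$. For $|W|\le D$ we have $|\Delta_W^T|\le p^{-2D|W|}\le\theta^{|W|}$, and all the sets $W\cup T'$ occur in $\mathcal L_g$. Consequently
$$\mathcal L_gf=\nu(1+\Gamma)+\Gamma',\qquad\Gamma=\sum_{1\le|W|\le D}c_W\Delta_W^T,$$
where $\Gamma'$ collects the terms with $|W|>D$. Orthogonality and (8) give
$$\mathbb E\Gamma'^2\le2^D\theta^{4D}\sum_{d>D}\pi^{2d/5}\le\pi^{D/6}.$$

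*Step 4: moments of $\Gamma$.* Suppose that a node belongs to exactly one of $W_1,\dots,W_q$. Then $\mathbb E\prod_i\Delta_{W_i}^T=0$, because every term contains a centered factor $\chi_e$ at that node which appears only once. In all other cases the expectation is at most $\theta^{\sum_i|W_i|}$ in absolute value.

Let the $\xi_v$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero and $\mathbb E\xi_v^j\ge1$ for all $j\ge2$. A term-by-term comparison gives
$$\mathbb E\Gamma^q\le\mathbb E\Big(\sum_{1\le|W|\le D}|c_W|\theta^{|W|}\xi_W\Big)^q.$$
Each $\xi_v/2$ is centered and lies in $[-1,1]$, so it is a conditional expectation of a uniform sign. Jensen's and Bonami's inequalities, applied to each degree, yield
$$\|\Gamma\|_q\le\sum_{d\ge1}(2\sqrt q\,\theta)^dQ_d^{1/2}\le\sum_{d\ge1}\pi^{d/10}\le\pi^{1/20}.$$
As $(1+\Gamma)_-^2\le\Gamma^q$, we obtain $\|\nu(1+\Gamma)_-\|_2\le\theta^D\pi^D\le\pi^{D/12}$. Adding the bound on $\Gamma'$ finishes the proof. $\square$

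**Lemma 5.** *Let $\mathcal V$ be a linear space of functions of $x$ of dimension at most five, and put*
$$Z_{\mathcal V}(g)=\sup\{(\mathcal L_ga)_-:\ a\in\mathcal V,\ 0\le a\le1\}.$$
*For $0<\eta<1$, we have $\|Z_{\mathcal V}\|_2\le4(3/\eta)^{5/2}\pi^{D/12}+10\eta$.*

*Proof.* The set of such $a$ contains an $\eta$-net, in the supremum norm, with at most $(3/\eta)^5$ points. Lemma 4 bounds the maximum over the net by the first term.

By Auerbach's lemma, $\mathcal V$ has a basis of functions $b_i$ with $\|b_i\|_\infty=1$ in which the coefficients of any $b\in\mathcal V$ are at most $\|b\|_\infty$ in absolute value. The error from passing to the net is thus at most $\eta\sum_i|\mathcal L_gb_i|$. Lemma 3 gives $\|\mathcal L_gb_i\|_2\le2$. $\square$

### A.3. What a small penalty provides

Write $X_i=y/\sqrt n+X_i^\perp$, where $y=n^{-1/2}\sum_iX_i$. Then $y\sim\mathcal N(\sqrt nB^\star/2,I)$. The residuals $X_i^\perp$ and the labels are independent of $y$, and their law does not depend on $B^\star$. Hold them fixed, and let $F(y)$ be the optimal value of (2).

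**Lemma 6.** *Let $\Omega$ have size at most $M$. For each $S$ in a finite set $\mathcal S$, let $\hat B^S\ne0$ minimize (2) at a point $y^S$, and put $u^S=\hat B^S/\|\hat B^S\|$. There are $M+n+1$ linear spaces of functions on $\mathcal S$, each of dimension at most five, with the following property. If (2) has a minimizer at $y$ and $F(y)\ge\max_SF(y^S)$, then the function*
$$S\mapsto\langle y^S-y,\,u^S\rangle$$
*is a sum of nonnegative functions, one from each space.*

*Proof.* For $z=(B,t,\omega)$, define
$$\Psi(z)=\frac1n\sum_i\log\big(1+e^{-t/\sqrt n-\langle X_i^\perp,B\rangle}\big)+\sum_{j=1}^Mh_j(L_j(B,\omega))=:\sum_{j=1}^{M+n}h_j(L_jz).$$
This function does not depend on $y$. Problem (2) amounts to minimizing it over the hyperplane $t=\langle y,B\rangle$. Let $z^S$ be a minimizer for $y^S$ with first component $\hat B^S$, and let $\hat z$ be a minimizer for $y$.

Restrict each $h_j$ to $L_j(\operatorname{dom}\Psi)$. This leaves $\Psi$ unchanged and makes $L_j$ map the relative interior of $\operatorname{dom}\Psi$ into that of $\operatorname{dom}h_j$. The hyperplane meets the relative interior of $\operatorname{dom}\Psi$, because $t$ is unconstrained. The subdifferential sum and chain rules therefore apply (Rockafellar, 1970, Theorems 6.6, 23.8 and 23.9). They give $\kappa\in\mathbb R$ and $\lambda_j\in\partial h_j(L_j\hat z)$ with
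$$\sum_jL_j^\top\lambda_j=\kappa\,(y,-1,0).$$
Since $\partial\Psi/\partial t<0$, we have $\kappa>0$.

By convexity, each function
$$a_j(S)=h_j(L_jz^S)-h_j(L_j\hat z)-\langle\lambda_j,L_jz^S-L_j\hat z\rangle$$
is nonnegative. It lies in the span of $1$, $h_j(L_jz^S)$ and the three coordinates of $L_jz^S$, and this span does not depend on $y$. The function $a_0(S)=F(y)-F(y^S)$ is also nonnegative, and lies in the span of $1$ and $F(y^S)$. Summing gives
$$\sum_{j=0}^{M+n}a_j(S)=\kappa\langle y^S-y,\hat B^S\rangle.$$
Divide by $\kappa\|\hat B^S\|$. $\square$

### A.4. Proofs of the propositions

**Proof of Proposition 1.** Put
$$\pi=(G/N)^{1/8},\qquad\alpha=\pi^{1/4},\qquad D=\Big\lceil\frac{400(k+5)}{\epsilon}\Big\rceil,\qquad\mu^2=\frac{\epsilon\log N}{1120D},$$
$$s=\frac{r\sqrt n}{2},\qquad\gamma=\frac{8s+32G}{\mu G}.$$
The threshold in the proposition is at least $\gamma$ for a suitable $C_\epsilon$. We may assume $\gamma<1$. Then $\mu\ge1$ and $2s+5G\le\mu G\le N^2$, and (6) holds because $\pi\le N^{-\epsilon/8}$.

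*Step 1: restriction to a subnetwork.* Put each node in $U$ independently with probability $\pi^7$, and each node of $U$ in $S$ with probability $\pi$. The event $G/2<|S|\le G$ has probability at least an absolute constant $c_0$, and conditioning on it gives the prior $\Pi_r$. We work without conditioning, taking $B^S=0$ if $|S|<2$.

Write $y=\sqrt nB^S/2+g$, where $g$ is standard Gaussian. Let $\hat u=\hat B/\|\hat B\|$, with $\hat u=0$ if $\hat B=0$. Let $\mathcal E$ be the event that $G/2<|S|\le G$, that $\hat B$ minimizes (2), that $\cos(\hat B,B^S)>\gamma$, and that
$$\|g_S\|\le4G,\qquad|U|\le G\pi^{-2},\qquad\|g_U\|\le G\pi^{-2},\qquad\|\hat u_U-\hat u_S\|\le\pi^3.\tag{9}$$

Given $S$ with $|S|\le G$, the first bound in (9) fails with probability at most $e^{-4G^2}$, by Gaussian concentration. Each of the other three fails with probability at most $\pi$, by Markov's inequality. For the middle two, use $\mathbb E\|g_U\|\le\mathbb E|U|=G/\pi$. For the last, note that given $S$ and the data, a node outside $S$ lies in $U$ with probability at most $\pi^7$. Hence $\mathbb E\|\hat u_U-\hat u_S\|^2\le\pi^7$.

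It suffices to prove $\mathbb P(\mathcal E)\le2\alpha$. The probability in the proposition is then at most $e^{-4G^2}+(2\alpha+3\pi)/c_0$, and $\alpha\le N^{-\epsilon/32}$.

*Step 2: fixing the rest of the data.* Suppose that $\mathbb P(\mathcal E)>2\alpha$. Fix $U$, the residuals, the labels and the entries of $g$ outside $E(U)$ so that the conditional probability of $\mathcal E$ exceeds $2\alpha$. What remains random is the indicator $x\in\{0,1\}^U$ of $S$ and the vector $g_U$, now written $g$. They are independent and distributed as in Section A.2.

Let $m$ be a median of $F(y)$ given $\mathcal E$. Let $\mathcal S$ be the family of sets $S$ for which some $g^S$ satisfies $(S,g^S)\in\mathcal E$ and $F\le m$. Then $\mathbb P(\mathcal S)\ge\alpha$. Fix one such $g^S$ for each $S\in\mathcal S$, and let $y^S$ and $u^S$ be the resulting values of $y$ and $\hat u$. By averaging, there is also a set $S_0$ for which
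$$K=\{g:\ (S_0,g)\in\mathcal E,\ F\ge m\}$$
has Gaussian measure at least $\alpha$.

Define two functions of $x$, both zero outside $\mathcal S$, by
$$u(x)=u^S_U,\qquad\beta(x)=\big\langle\sqrt n(B^S-B^{S_0})/2+g^S,\ u^S_U\big\rangle.$$
All the vectors $y$ under consideration agree outside $E(U)$. So Lemma 6 provides at most $N^{k+1}$ spaces $\mathcal V_j$, of dimension at most five, such that for every $g'\in K$,
$$\beta-\langle g',u\rangle=\sum_ja_j,\qquad0\le a_j\in\mathcal V_j.\tag{10}$$
We now estimate $I=\mathbb E_g\mathcal L_g(\beta-\langle g,u\rangle)$ in two ways.

*Step 3: upper bound on $I$.* On $\mathcal S$, (9) gives
$$\beta\le2s+4G+\pi G\le2s+5G.$$
We have $\bar x_e=1$ on $E(S)$, $|\bar x_e|\le1$ elsewhere, and $\|\mathbf 1_S\|\ge G/4$. Hence, on $\mathcal S$,
$$\sum_e\bar x_eu_e\ge\gamma G/4-\pi^3|U|\ge(\gamma/4-\pi)G\ge(2s+7G)/\mu,$$
where the last step uses $\mu\pi\le1$. Lemma 3 now yields
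$$I\le-2G\,\mathbb P(\mathcal S)\le-4\alpha.$$

*Step 4: lower bound on $I$.* For $g'\in K$ we have $\|g'\|\le N^2$ by (9), so every $a_j$ in (10) is at most $2N^2$. For any $g$, write
$$\beta-\langle g,u\rangle=\sum_ja_j-\langle g-g',u\rangle,$$
apply $\mathcal L_g$, and optimize over $g'\in K$. This gives
$$\mathcal L_g(\beta-\langle g,u\rangle)\ge-2N^2\sum_jZ_{\mathcal V_j}(g)-\operatorname{dist}(g,K)\,\|\mathcal L_gu\|.\tag{11}$$

Take $\eta=N^{-(k+5)}$. Then $\pi^{D/12}\le\eta^4$, and Lemma 5 gives $\mathbb EZ_{\mathcal V_j}\le11\eta$ for large $N$. The first term subtracted in (11) thus has expectation at most $22N^{-2}\le\alpha$.

The function $\operatorname{dist}(g,K)$ is 1-Lipschitz, so its variance is at most one by the Gaussian Poincaré inequality. It vanishes with probability at least $\alpha$. Therefore its second moment is at most $1+1/\alpha\le2/\alpha$.

Next, Cauchy–Schwarz gives $\sum_e(\mathbb E[u_ex_e])^2\le\pi^2\mathbb E\|u\|^2\le\pi^2$. The part of $u$ outside $E(S)$ has norm at most $\pi^3$, so $\|\mathbb Eu\|\le2\pi$. By Lemma 3, $\mathbb E_g\|\mathcal L_gu\|^2\le4\pi$. The second term subtracted in (11) thus has expectation at most $\sqrt{8\pi/\alpha}\le\alpha$.

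We conclude that $I\ge-2\alpha$, which contradicts Step 3. $\square$

**Proof of Proposition 2.** The first assertion is Lemma 1. Write $S=\mathcal G$ and $\lambda=2/\sqrt n$.

*Part (a).* Let $\tilde B$ be the minimizer of least norm of $\ell+\lambda\Omega_k$ among vectors supported on $E(S)$. It depends only on the data in $E(S)$. The optimality conditions, and the fact that $K_k$ is preserved by zeroing entries, show that $Z=-\nabla\ell(\tilde B)_S/\lambda$ satisfies
$$Z\in K_k,\qquad\langle Z,\tilde B\rangle=\Omega_k(\tilde B).$$

We have $-\nabla\ell(\tilde B)=n^{-1}\sum_i\sigma(-\langle X_i,\tilde B\rangle)X_i$. The coordinates of the $X_i$ outside $E(S)$ are standard Gaussian and independent of those inside. Conditionally on the inside coordinates, therefore,
$$-\nabla\ell(\tilde B)=\lambda Z+vg,$$
where $0<v\le\lambda/2$ and $g$ is standard Gaussian on $E\setminus E(S)$.

By Lemma 2, $Z+g\in K_k$ with probability at least $1-4/N$. On this event, sign invariance gives
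$$\Omega_k(B)\ge\langle Z,B\rangle+\sum_{e\notin E(S)}|g_eB_e|\qquad\text{for all }B.$$
Convexity of $\ell$ then gives
$$\ell(B)+\lambda\Omega_k(B)\ge\ell(\tilde B)+\lambda\Omega_k(\tilde B)+\frac\lambda2\sum_{e\notin E(S)}|g_eB_e|.$$
Almost surely no $g_e$ vanishes, so every minimizer is supported on $E(S)$.

*Part (b).* By (a), we may work in $\mathbb R^{E(S)}$, which has dimension less than $G^2$. Note that $\delta_k\ge G^2+G\log N$.

For $\|B\|\le2$ and a unit vector $b$, we have $\mathbb P(|\langle X_i,b\rangle|<1/2)\le0.4$. Chebyshev's inequality gives $\mathbb P(|\langle X_i,B\rangle|>5)\le0.2$. Thus
$$\{X:\ |\langle X,b\rangle|\ge1/2,\ |\langle X,B\rangle|\le5\}$$
has probability at least $0.4$. These sets form a class of VC dimension $O(G^2)$. As $n\ge C\delta_k$, with probability at least $1-1/N$ each of them contains at least $n/5$ sample points. On that event,
$$b^\top\nabla^2\ell(B)\,b=\frac1n\sum_i\sigma'(\langle X_i,B\rangle)\langle X_i,b\rangle^2\ge\frac{\sigma'(5)}{20}$$
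for all such $B$ and $b$.

The summands of $\nabla\ell(B^\star)$ are independent, are centered because the logistic model holds, and are sub-Gaussian with an absolute constant. Hence $\|\nabla\ell(B^\star)_S\|\le C\sqrt{(G^2+\log N)/n}$ with probability at least $1-1/N$.

Together with Lemma 1, these bounds show that for $\|B-B^\star\|\le1$, the objective at $B$ exceeds its value at $B^\star$ by at least
$$c\|B-B^\star\|^2-C\sqrt{\delta_k/n}\,\|B-B^\star\|.$$
This is positive on a sphere about $B^\star$ of radius $C'\sqrt{\delta_k/n}\le1$. By convexity, every minimizer lies inside that sphere. $\square$

**Proof of Proposition 3.** For the upper bound, apply Proposition 2 to $\Omega_{k-1}$. Its size is at most $12N^{k-1}\le N^k$, and $\delta_{k-1}\le2\delta_k$.

The bound for arbitrary estimators is the standard Fano argument. The Kullback–Leibler divergence between the samples under $B$ and $B'$ is $n\|B-B'\|^2/8$. We use two families in $\mathcal B_G$:

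- stars with a fixed center, $G-1$ leaves and equal weights;
- when $G\ge\log N$, sign patterns on a fixed set of $G$ nodes.

The Varshamov–Gilbert bound gives subfamilies whose pairwise distances are comparable to their common norm. Their log-cardinalities are at least $c_\epsilon G\log N$ and $cG^2$, respectively. Scale each subfamily so that the squared norm is a small constant times this bound divided by $n$. The norm is at most one because $n\ge C\delta_k$. Fano's inequality then gives a testing error of at least $3/4$, and hence worst-case median squared error at least $c_\epsilon(G^2+G\log N)/n$.

Since $\delta_k\le G^2+G\log N+G^2\log N/k$, it remains to prove
$$\mathcal R_k\ge c_\epsilon\frac{G^2\log N}{kn}.$$
Let $C_\epsilon\ge1$ be the constant of Proposition 1. If $\log N/k\le16C_\epsilon^2$, this follows from the bound just proved. Otherwise take
$$r^2=\frac{G^2\log N}{16C_\epsilon^2\,kn}\le1.$$
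Proposition 1 gives $\cos(\hat B,B^\star)\le1/2$ with probability greater than $3/4$ under $\Pi_r$, and therefore for some fixed $B^\star\in\mathcal B_G$. On that event, $\|\hat B-B^\star\|^2\ge3r^2/4$. $\square$
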